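# Generalized Semi-Infinite Programming: an elementary proof of the theorem on generic local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** Günzel, Jongen and Stein proved the following for generic generalized semi-infinite programs with $C^d$ data, $d\ge 2$, and locally bounded index sets. Every local minimizer on the closure of the feasible set is a Karush–Kuhn–Tucker point and satisfies the Symmetric Reduction Ansatz. We give a short, self-contained proof of this theorem. It needs no transversality theorem, no stratification and no description of the closure of the feasible set.

**Keywords** Semi-Infinite Programming · Genericity · Fritz John condition · Reduction Ansatz

**AMS Subject Classification** 90C34 · 90C46 · 90C31

## 1 Introduction and the main result

We study the generalized semi-infinite program

$$GSIP\colon\quad \text{minimize } f(x)\quad\text{s.t.}\quad x\in M,$$

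where

$$M:=\{x\in\mathbb R^n\mid g_0(x,y)\ge 0\text{ for all }y\in Y(x)\},$$

$$Y(x):=\{y\in\mathbb R^m\mid g_k(x,y)\le 0,\ k=1,\dots,s\}.$$

The *problem data* $h=(f,g_0,\dots,g_s)$ are real valued functions of class $C^d$, with $d\ge2$ fixed. A typical source of such programs is reverse Chebyshev approximation. There one enlarges the region on which a given accuracy can be reached, so that the index set moves with the decision variable. See [11] for this and other applications.

The space of problem data carries the strong $C^d$-topology. A basic neighborhood of $h$ consists of those data whose derivatives of orders $0,\dots,d$ differ from those of $h$, pointwise, by less than a given positive continuous function. A set of data is *$C^d$-generic* if it contains the intersection of countably many open and dense sets.

**Assumption A** Every point of $\mathbb R^n$ has a neighborhood $O$ for which $\bigcup_{x\in O}Y(x)$ is bounded.

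We write $\mathcal A$ for the set of data with this property. Even for such data $M$ may fail to be closed. The problem of minimizing $f$ over the closure $\overline M$ is denoted by $\overline{GSIP}$. Our aim is a new proof of the following theorem of Günzel, Jongen and Stein [5, Theorem 1], whose second part was conjectured in [4].

**Theorem 1 (Main result)** *There is a $C^d$-generic set $\mathcal Y$ such that, for all problem data in $\mathcal A\cap\mathcal Y$ and every local minimizer $\bar x$ of $\overline{GSIP}$:*

(*i*) *$\bar x$ is a Karush–Kuhn–Tucker point;*

(*ii*) *the Symmetric Reduction Ansatz holds at $\bar x$.*

Since $f$ is continuous, the theorem covers the local minimizers of $GSIP$ as well.

The proof in [5] starts from three earlier genericity results: the linear independence of the active gradients [6], a formula for $\overline M$ [3], and a constraint qualification on $\overline M$ [3]. It then uses an optimality condition from [11], the structured jet transversality theorem [2], and a count of codimensions over ranks and vertex sets of multiplier polytopes. Later, Jongen and Shikhman [8] showed that a nonsmooth version of the Ansatz is generic and stable at all Karush–Kuhn–Tucker points. Their theory, which we do not reprove, also rests on a description of $\overline M$, see [1].

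The present proof uses none of these results. We write the Fritz John conditions of both levels as one system, which has as many equations as unknowns. Fubini's theorem shows that, generically, no multiplier and none of certain determinants vanishes at any of its solutions. The theorem follows by applying a Fritz John condition twice, first with all active constraints and then with fewer. Apart from basic calculus, convexity and measure theory, we only use the second order necessary condition of finite nonlinear programming.

Several ingredients are borrowed. The symmetric treatment of $g_0,\dots,g_s$ comes from [3,4], and the insight that minimality excludes a disjunctive structure comes from [5]. Lemma 3 is a variant of the Fritz John condition of Jongen, Rückmann and Stein [7], see also [10]. Perturbing by polynomials and then cutting off is the classical route to transversality theorems. For finite-dimensional perturbations in the study of generic optimality conditions see Spingarn and Rockafellar [9].

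Section 2 contains the definitions, the Fritz John condition and the construction of $\mathcal Y$. Theorem 1 is deduced in Sect. 3.

## 2 Preliminaries

Gradients are row vectors. We use the separation theorem in the following form.

**(S)** If $W$ is a compact set of row vectors and $0\notin\operatorname{conv}W$, then some $\xi$ satisfies $w\xi>0$ for all $w\in W$.

### 2.1 Karush–Kuhn–Tucker points

Put $K:=\{0,\dots,s\}$ and

$$N(x):=\{y\in\mathbb R^m\mid g_k(x,y)\le0,\ k\in K\},\qquad K_0(x,y):=\{k\in K\mid g_k(x,y)=0\}.$$

Then $N(x)\subset Y(x)$, and $N(x)\neq\emptyset$ whenever $x\notin M$. Moreover,

$$\max_{k\in K}g_k(x,y)\ge0\qquad\text{for all }x\in\overline M,\ y\in\mathbb R^m. \tag{1}$$

Indeed, for $x\in M$ we have $g_0(x,y)\ge0$ if $y\in Y(x)$, and otherwise some $g_k(x,y)$ is positive. The inequality passes to $\overline M$ by continuity.

Let $L(x,y,\lambda):=\sum_{k\in K}\lambda_kg_k(x,y)$. For $J\subset K$ we identify $\mathbb R^J$ with the vectors in $\mathbb R^K$ that vanish outside $J$, and we set

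$$\Lambda(x,y,J):=\Big\{\lambda\in\mathbb R^J\ \Big|\ \lambda\ge0,\ \sum_k\lambda_k=1,\ D_yL(x,y,\lambda)=0\Big\},$$

$$V(x,y):=\{D_xL(x,y,\lambda)\mid\lambda\in\Lambda(x,y,K_0(x,y))\}.$$

**Definition 2** ([5]) A point $\bar x\in\overline M$ is a *Karush–Kuhn–Tucker point* if $Df(\bar x)=\sum_{i=1}^p\mu_iv^i$ for some $p\ge0$, $y^i\in N(\bar x)$, $v^i\in V(\bar x,y^i)$ and $\mu_i\ge0$.

Let $\bar x\in\overline M$. A choice of nonempty sets $J(y)\subset K_0(\bar x,y)$, one for each $y\in N(\bar x)$, is called *admissible* if every $y\in N(\bar x)$ has a neighborhood in which

$$\max_{k\in J(y)}g_k(\bar x,y')\ge0\quad\text{for all }y', \tag{2}$$

$$J(y')\subset J(y)\quad\text{for all }y'\in N(\bar x). \tag{3}$$

The choice $J(y)=K_0(\bar x,y)$ is admissible by (1), because inactive constraints stay negative near $y$. If $N(\bar x)$ is finite, then (3) holds for every choice.

**Lemma 3** *Let Assumption A hold, let $\bar x$ be a local minimizer of $\overline{GSIP}$, and let $J(\cdot)$ be admissible. Then there are $p\ge0$, distinct points $y^1,\dots,y^p\in N(\bar x)$, vectors $\lambda^i\in\Lambda(\bar x,y^i,J(y^i))$, and numbers $\mu_0,\dots,\mu_p\ge0$ with sum one, such that*

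$$\mu_0Df(\bar x)=\sum_{i=1}^p\mu_iD_xL(\bar x,y^i,\lambda^i). \tag{4}$$

*Proof* The set $N(\bar x)$ is compact by Assumption A. By (3), the pairs $(y,\lambda)$ with $y\in N(\bar x)$ and $\lambda\in\Lambda(\bar x,y,J(y))$ form a closed, hence compact, set. Therefore

$$W:=\{-Df(\bar x)\}\cup\{D_xL(\bar x,y,\lambda)\mid y\in N(\bar x),\ \lambda\in\Lambda(\bar x,y,J(y))\}$$

is compact. If $0\in\operatorname{conv}W$, we obtain (4). Terms with the same $y$ can be merged, since the sets $\Lambda$ are convex and $L$ is linear in $\lambda$.

Suppose that $0\notin\operatorname{conv}W$, and take $\xi$ from (S). Then $Df(\bar x)\xi<0$. By minimality, $\bar x+t\xi\notin M$ for small $t>0$, so we can pick $y_t\in N(\bar x+t\xi)$. By Assumption A, the points $y_t$ converge along some sequence $t\downarrow0$. Their limit $\bar y$ lies in $N(\bar x)$.

Consider in $\mathbb R\times\mathbb R^m$ the vectors

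$$(1,0)\qquad\text{and}\qquad\big(D_xg_k(\bar x,\bar y)\xi,\ D_yg_k(\bar x,\bar y)\big),\quad k\in J(\bar y).$$

A vanishing convex combination of them would give, after rescaling, some $\lambda\in\Lambda(\bar x,\bar y,J(\bar y))$ with $D_xL(\bar x,\bar y,\lambda)\xi\le0$. The choice of $\xi$ excludes this. Thus (S) provides a vector that has a positive product with each of them. Its first entry is positive, so we can scale it to the form $(1,\eta)$. This means that

$$D_xg_k\,\xi+D_yg_k\,\eta>0,\qquad k\in J(\bar y),$$

at $(\bar x,\bar y)$, and hence on a ball around this point. For small $t$ in our sequence, the mean value theorem and (2) now give

$$0\ \ge\ \max_{k\in J(\bar y)}g_k(\bar x+t\xi,\,y_t)\ >\ \max_{k\in J(\bar y)}g_k(\bar x,\,y_t-t\eta)\ \ge\ 0,$$

a contradiction. □

### 2.2 The epigraph reformulation

Let $\bar x\in\overline M$ and $y\in N(\bar x)$, and abbreviate $K_0=K_0(\bar x,y)$. By (1), the point $(y,0)$ is a global minimizer of

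$$Q(\bar x)\colon\quad\min_{(y',z)\in\mathbb R^m\times\mathbb R}z\quad\text{s.t.}\quad g_k(\bar x,y')-z\le0,\ k\in K.$$

Its active index set is $K_0$, and its set of Lagrange multipliers is $\Lambda(\bar x,y,K_0)$. We have

$$\Lambda(\bar x,y,K_0)\ne\emptyset. \tag{5}$$

Otherwise (S) would give a direction in which all active $g_k(\bar x,\cdot)$ strictly decrease, contrary to (1).

The tangent space of the active constraints consists of all $(\eta,\zeta)$ with $D_yg_k(\bar x,y)\eta=\zeta$ for $k\in K_0$. Averaging these equations with a multiplier from (5) gives $\zeta=0$. So the tangent space is $T\times\{0\}$, where

$$T:=\{\eta\in\mathbb R^m\mid D_yg_k(\bar x,y)\eta=0,\ k\in K_0\}.$$

The element $y$ is called *nondegenerate* if $(y,0)$ is a nondegenerate minimizer of $Q(\bar x)$ in the sense of [6]. This requires linear independence, strict complementarity and second order sufficiency, which here read as follows.

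- **(ND1)** The vectors $(D_yg_k(\bar x,y),-1)$, $k\in K_0$, are linearly independent.
- **(ND2)** The then unique $\lambda\in\Lambda(\bar x,y,K_0)$ has $\lambda_k>0$ for all $k\in K_0$.
- **(ND3)** $D_y^2L(\bar x,y,\lambda)$ is positive definite on $T$.

Under (ND1), the standard second order necessary condition at the minimizer $(y,0)$ states that $D_y^2L(\bar x,y,\lambda)$ is positive semidefinite on $T$, see e.g. [6].

**Definition 4** ([4,5]) The *Symmetric Reduction Ansatz* holds at $\bar x\in\overline M$ if every $y\in N(\bar x)$ is nondegenerate.

### 2.3 The generic set

The next lemma says that a square system almost never has a solution that satisfies one more equation. Null sets refer to Lebesgue measure.

**Lemma 5** *Let $U\subset\mathbb R^q$ be open and let $E$ be a finite-dimensional real vector space. Let $F\colon U\times E\to\mathbb R^q$ be of class $C^1$ and let $P\colon U\times E\to\mathbb R$ be continuous. Suppose that*

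(*a*) *for every $u$, the map $F(u,\cdot)$ is affine and surjective;*

(*b*) *for almost every $u$, the function $P(u,\cdot)$ is a polynomial that does not vanish identically on the affine space $E_u:=\{a\in E\mid F(u,a)=0\}$.*

*Then, for almost every $a\in E$, the maps $F(\cdot,a)$ and $P(\cdot,a)$ have no common zero.*

*Proof* Fix coordinates in $E$. By (a), $U$ is covered by finitely many open sets on each of which one fixed $q\times q$ minor of $D_aF$ is nonzero. We may replace $U$ by one of these sets. Split $a=(a',a'')$ accordingly, with $a'\in\mathbb R^q$. Then $F(u,a)=0$ is equivalent to $a'=\varphi(u,a'')$, where $\varphi$ is of class $C^1$ and affine in $a''$. Put

$$\Phi(u,a''):=(\varphi(u,a''),a'')\in E,\qquad Z:=\{(u,a'')\mid P(u,\Phi(u,a''))=0\}.$$

The set $Z$ is closed in the domain of $\Phi$. By (b), for almost every $u$ its section is the zero set of a nonzero polynomial in $a''$. Hence $Z$ is a null set by Fubini's theorem. Since $\Phi$ is a $C^1$ map between spaces of equal dimension, $\Phi(Z)$ is a null set too. It consists exactly of those $a$ for which a common zero exists. □

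A *type* is a list $\tau=(K^1,\dots,K^p)$, $p\ge0$, of nonempty subsets of $K$. Let $U_\tau$ be the set of all

$$u=(x,y^1,\dots,y^p,\lambda^1,\dots,\lambda^p,\mu_0,\dots,\mu_p)$$

such that $x\in\mathbb R^n$, the points $y^i\in\mathbb R^m$ are distinct, and $\lambda^i\in\mathbb R^{K^i}$ and $\mu_i\in\mathbb R$ satisfy

$$\sum_{k\in K^i}\lambda^i_k=1\quad(i=1,\dots,p),\qquad\sum_{i=0}^p\mu_i=1. \tag{6}$$

No signs are prescribed. Thus $U_\tau$ is an open subset of an affine space of dimension

$$q=n+pm+\sum_{i=1}^p(|K^i|-1)+p=n+pm+\sum_{i=1}^p|K^i|.$$

On $U_\tau$ we consider the following system of exactly $q$ equations:

$$\begin{aligned}
g_k(x,y^i)&=0, &&k\in K^i,\ i=1,\dots,p,\\
D_yL(x,y^i,\lambda^i)&=0, &&i=1,\dots,p,\\
\mu_0Df(x)-\sum_{i=1}^p\mu_iD_xL(x,y^i,\lambda^i)&=0.
\end{aligned} \tag{7}$$

For $J\subset K^i$, let $A^{i,J}$ be the matrix with rows $D_yg_k(x,y^i)$, $k\in J$, and put

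$$H^i:=D^2_yL(x,y^i,\lambda^i),\qquad B^{i,J}:=\begin{pmatrix}H^i&(A^{i,J})^\top\\A^{i,J}&0\end{pmatrix}.$$

In particular $B^{i,\emptyset}=H^i$. If $B^{i,J}$ is nonsingular, then the rows of $A^{i,J}$ are linearly independent.

**Proposition 6** *There is a $C^d$-generic set $\mathcal Y$ of problem data for which every solution $u\in U_\tau$ of (7), of every type $\tau$, has the following properties.*

- **(R1)** *All $\mu_0,\dots,\mu_p$ and all $\lambda^i_k$, $k\in K^i$, are nonzero.*
- **(R2)** *$B^{i,J}$ is nonsingular whenever $J\subsetneq K^i$ and $|J|\le m$.*

*Proof* Fix $\tau$. For data $h$, let $F_h(u)$ be the left-hand side of (7). Let $P_h(u)$ be the product of all numbers in (R1) and the determinants of all matrices in (R2). Since $d\ge2$, $F_h$ is of class $C^1$ and $P_h$ is continuous. We have to show that generically they have no common zero.

*Step 1: polynomial perturbations.* Fix $h$. Let $E$ be the space of problem data whose components are polynomials of degree at most $4p+1$. We apply Lemma 5 to $F(u,a):=F_{h+a}(u)$ and $P(u,a):=P_{h+a}(u)$. The first map is affine in $a$, and the second is polynomial in $a$.

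Given $u\in U_\tau$, the choice of $a$ lets us prescribe freely, for the data $h+a$, the gradient $Df(x)$ and the second order Taylor polynomials of all $g_k$ at all points $(x,y^i)$. To see this, note that $\prod_{j\ne i}\|y-y^j\|^4$ is nonzero at $y^i$, while its derivatives of orders $0,1,2$ vanish at the other $y^j$. Adding its product with a suitable quadratic polynomial therefore produces any desired Taylor polynomial at $(x,y^i)$ and preserves those at the other points.

To check (a), prescribe arbitrary values $g_k(x,y^i)$ and, with arbitrary vectors $b^i$ and $c$,

$$D_yg_k(x,y^i)=b^i,\qquad D_xg_k(x,y^i)=-c,\qquad Df(x)=c.$$

By (6), the left-hand sides in the last two lines of (7) become $b^i$ and $c$. So $F(u,\cdot)$ is surjective.

To check (b), we may assume (R1), which holds for almost every $u\in U_\tau$. A product of nonzero polynomials on the affine space $E_u$ is nonzero. Hence it suffices to find, for each single pair $(i,J)$ in (R2), some $a\in E_u$ with $\det B^{i,J}\ne0$. Pick $l\in K^i\setminus J$. At $(x,y^i)$ prescribe orthonormal gradients $D_yg_k$, $k\in J$, which is possible as $|J|\le m$, and

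$$D_yg_l=-\frac1{\lambda^i_l}\sum_{k\in J}\lambda_k^iD_yg_k,\qquad D_y^2g_k=I\quad(k\in K^i).$$

Let all other values and first derivatives that occur in (7) be zero. Then (7) holds and $H^i=I$, so $\det B^{i,J}=(-1)^{|J|}$.

By Lemma 5, $F_{h+a}$ and $P_{h+a}$ have no common zero for almost every $a\in E$.

*Step 2: cutting off.* For compact $C\subset U_\tau$, let $\mathcal Y_{\tau,C}$ be the set of data $h$ with $\|F_h\|+|P_h|>0$ on $C$. This set is open, because $F_h$ and $P_h$ depend continuously on $u$ and on the derivatives of $h$ up to order two.

To prove that it is dense, take any $h$. Multiply each component of $a\in E$ by a fixed smooth function with compact support that equals one near all points $x$, respectively $(x,y^i)$, occurring in $C$. Call the result $\tilde a$. By Step 1, $h+\tilde a\in\mathcal Y_{\tau,C}$ for almost every $a$. Since the supports lie in fixed compact sets, $h+\tilde a\to h$ in the strong $C^d$-topology as $a\to0$.

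There are countably many types, and each $U_\tau$ is a countable union of compact sets $C$. Let $\mathcal Y$ be the intersection of the corresponding sets $\mathcal Y_{\tau,C}$. □

## 3 Proof of the main result

Let $\mathcal Y$ be the set from Proposition 6. Fix problem data in $\mathcal A\cap\mathcal Y$ and a local minimizer $\bar x$ of $\overline{GSIP}$.

### 3.1 Proof of assertion (i)

We first show that a Fritz John relation at $\bar x$ must use every point of $N(\bar x)$ and every active constraint.

**Lemma 7** *Let $y^i,\lambda^i,\mu_i$ be as in the conclusion of Lemma 3, for any admissible choice $J(\cdot)$. Then (R1) and (R2) hold with $x=\bar x$ and $K^i:=K_0(\bar x,y^i)$, and $N(\bar x)=\{y^1,\dots,y^p\}$.*

*Proof* Together with $\bar x$, these quantities solve (7) for the type $(K^1,\dots,K^p)$. This gives (R1) and (R2). Suppose that $N(\bar x)$ contains a further point $y^{p+1}$. Append it, with $K^{p+1}:=K_0(\bar x,y^{p+1})$, with a vector $\lambda^{p+1}$ from (5), and with $\mu_{p+1}:=0$. The result solves (7) for the type $(K^1,\dots,K^{p+1})$ and violates (R1), which is impossible. □

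Now apply Lemma 3 with $J(y)=K_0(\bar x,y)$. By Lemma 7 we have $\mu_0>0$. Dividing (4) by $\mu_0$ shows that $\bar x$ is a Karush–Kuhn–Tucker point. □

### 3.2 Proof of assertion (ii)

Keep the points and multipliers just obtained. By Lemma 7, it remains to show that each $y^i$ is nondegenerate. Fix $i$ and write $b_k:=D_yg_k(\bar x,y^i)$ for $k\in K^i$, so that $\sum_k\lambda_k^ib_k=0$.

*Case 1* ($|K^i|\ge m+2$). We show that this case does not occur. By Carathéodory's theorem, there is a nonempty set $J\subset K^i$ with $|J|\le m+1$ such that

$$\sum_{k\in J}\theta_kb_k=0\qquad\text{with all }\theta_k>0. \tag{8}$$

By (R2), any $m$ of the vectors $b_k$ are linearly independent. Hence $|J|=m+1$, and the $b_k$, $k\in J$, span $\mathbb R^m$. For $\eta\neq0$, the numbers $b_k\eta$, $k\in J$, are therefore not all zero, and by (8) one of them is positive. By compactness of the unit sphere there is $\gamma>0$ with $\max_{k\in J}b_k\eta\ge\gamma\|\eta\|$ for all $\eta$. Consequently

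$$\max_{k\in J}g_k(\bar x,y^i+\eta)\ \ge\ \gamma\|\eta\|-o(\|\eta\|)\ \ge\ 0\qquad\text{for small }\eta .$$

As $N(\bar x)$ is finite, the choice $J(y^i):=J$ and $J(y^j):=K^j$ for $j\ne i$ is admissible. Apply Lemma 3 to this choice. By Lemma 7, the point $y^i$ appears in the new relation, with a multiplier vector that is nonzero at every $k\in K^i$. But this vector vanishes outside $J$, and $|J|<|K^i|$. This is a contradiction.

*Case 2* ($|K^i|\le m+1$). Pick $l\in K^i$ and put $J:=K^i\setminus\{l\}$. By (R2), $B^{i,J}$ is nonsingular, so the $b_k$, $k\in J$, are linearly independent. Thus every linear relation among the $b_k$, $k\in K^i$, is a multiple of $\lambda^i$. The entries of $\lambda^i$ sum to one, so only the trivial relation has coefficient sum zero. This is (ND1). Condition (ND2) follows from (R1) and $\lambda^i\ge0$.

Since $\lambda^i_l\ne0$, the vector $b_l$ is a combination of the others, and so $T=\ker A^{i,J}$. By (ND1) and the second order necessary condition, $H^i$ is positive semidefinite on $T$. Let $\eta\in T$ satisfy $\eta^\top H^i\eta=0$. Then $\eta$ minimizes this quadratic form on $T$, so $H^i\eta$ is orthogonal to $T$. Hence $H^i\eta+(A^{i,J})^\top\omega=0$ for some $\omega$, and $(\eta,\omega)$ lies in the kernel of $B^{i,J}$. It follows that $\eta=0$, which proves (ND3).

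All elements of $N(\bar x)$ are therefore nondegenerate, and Theorem 1 is proved. □

**Remark 8** We used only two properties of $\bar x$: inequality (1) at $\bar x$, and $f(x)\ge f(\bar x)$ for all $x\in M$ near $\bar x$. This is why no formula for $\overline M$ is needed.

**Remark 9** Case 1 takes the place of the exclusion of disjunctive structure in [5, Remark 10]. The set $\mathcal Y$ is constructed as a countable intersection, and we make no claim about the openness conjectured in [5, Remark 11].
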